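# Mesh-Independent Convergence Rates for the Non-Hermitian Generalized Davidson Algorithm under a Gårding Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of iterations of the generalized Davidson algorithm for non-Hermitian eigenvalue problems that are linear or holomorphic in the eigenvalue. We assume that the problem is regular, that it is coercive up to a term of finite rank on a region of the complex plane, and that the preconditioned residuals stay uniformly away from orthogonality to the residuals. Then, for any initial vector, any rule for selecting Ritz pairs and any $0<\tau\le1$, at most $C(1+\log(1/\tau))$ steps have both a Ritz value in a given compact part of the region and a residual of norm at least $\tau$. The constant depends only on these sets and on the stability constants. No consistency of the discretization and no separation of the Ritz values is needed.

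For elliptic operators with nonsymmetric lower order terms, the Ritz values of smallest modulus remain bounded, so the bound applies to every step from any initial vector with bounded Rayleigh quotient. For a coercive linear problem with a simple, uniformly separated dominant eigenvalue, we obtain a basin of attraction and a restart length that are independent of the mesh. For linear problems that a fixed coercive preconditioner reduces to compact perturbations of the identity, the bound is superlinear.

*Keywords:* Generalized Davidson Algorithm; Mesh Independence; Non-Hermitian Eigenvalue Problems; Superlinear Convergence; Neutron Transport

## 1. Introduction

This paper shows that, under stability assumptions, the generalized Davidson algorithm converges for non-Hermitian problems at a rate that does not depend on the mesh.

Our starting point is the theorem of [Kelley et al., 2020]. It states that, for a consistent and stable discretization, any fixed number of Davidson steps on a fine mesh is close to the same number of steps in function space. The theorem allows non-Hermitian operators, but it does not say that either iteration converges. The neutron transport computation in that paper takes 31 or 32 iterations on each of five meshes. We know of no earlier theorem that bounds such a count for a non-Hermitian problem with a general preconditioner.

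Let $X$ be a complex Hilbert space of finite or infinite dimension, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We seek solutions of $L(\lambda)u=0$, where $L(z)$ is a bounded operator on $X$ that is holomorphic in $z$. The main case is the pencil $L(z)=A-zB$. A *Ritz pair* on a subspace $V$ is a pair $(\lambda,u)$ with $u\in V$, $\|u\|=1$ and $L(\lambda)u\perp V$.

**Algorithm 1** Generalized Davidson Algorithm

> Choose a finite-dimensional subspace $V_0\subset X$.
>
> For $k=0,1,2,\dots$
>
> 1. Select a Ritz pair $(\lambda_k,u_k)$ on $V_k$.
> 2. Set $r_k=L(\lambda_k)u_k$ and $\rho_k=\|r_k\|$.
> 3. Solve $M_kt_k=r_k$.
> 4. Set $V_{k+1}=V_k+\operatorname{span}\{t_k\}$.

For nonlinear $L$ this is the nonlinear Arnoldi method of [Voss, 2004]. We work in exact arithmetic and write $P_k$ for the orthogonal projection onto $V_k$. We omit the termination test because we will count all steps with a large residual, in a run of any length.

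A differential operator enters through its sesquilinear form. Then $X$ is the energy space or a discrete version of it, and $L(z)$ is the Riesz representative of the form. The Ritz pairs are those computed from the stiffness and mass matrices, and $\rho_k$ is the dual norm of the residual. For an integral equation on $L^2$, $\rho_k$ is the usual residual norm.

Our main result, Theorem 2.1, assumes a Gårding inequality and regularity for $L$ on a region $\Omega$, and an angle condition on the preconditioner. For compact $\Lambda\subset\Omega$ and $0<\tau\le1$ it gives

$$
\#\{k:\ \lambda_k\in\Lambda,\ \rho_k\ge\tau\}\le C\,(1+\log(1/\tau)). \tag{1}
$$

The initial vector and the selection rule are arbitrary, and the eigenvalues may be multiple or defective. The preconditioner may be nonsymmetric and may change at every step. It need not have a limit as the mesh is refined. So, as long as the selected Ritz values stay in $\Lambda$, the iteration reaches any tolerance in a number of steps that is bounded independently of the mesh.

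The estimate has two limitations. The constant comes from a compactness argument and is not explicit. Also, (1) does not identify the eigenvalue that is found. No result for arbitrary initial vectors can do so, since the initial vector may be the wrong eigenvector. We identify the limit only for initial vectors in a mesh-independent neighborhood of a simple dominant eigenvector.

### 1.1. Earlier Convergence Results

For Hermitian problems with positive definite preconditioners, convergence was proved in [Crouzeix et al., 1994], and rates were given in [Oliveira, 1999; Ovtchinnikov, 2003]. Those arguments use the monotone decrease of the Ritz values. Non-Hermitian versions of the algorithm were studied, for a fixed matrix, in [Morgan, 1992; Sadkane, 1993].

Without symmetry there is no monotonicity. There is also a second difficulty: a subspace can contain an excellent approximation to an eigenvector while its Ritz vectors are poor [Jia and Stewart, 2001; Jia and Zheng, 2022]. The usual remedy is to assume that the wanted Ritz value stays uniformly separated from the others. A recent example is the local analysis of a Jacobi–Davidson method with exact corrections in [Grigori et al., 2026]. Another remedy is to change the extraction [Shao, 2026]. The analyses in [Lee and Stewart, 2007; Jia and Li, 2014] compare an inexact expansion with an exact one. For adaptive finite elements, linear convergence of non-selfadjoint eigenvalue approximations is proved in [Wang et al., 2026] when the initial space is already fine enough. A Davidson space starts from one vector.

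We keep the standard extraction and allow poor Ritz pairs to occur. The new point is that a step taken from any Ritz pair, poor or not, contributes to the approximation of one fixed finite-dimensional space. A determinant measures this progress.

Several of our tools are known. Lemma 2.3 is a form of the relaxed quasi-orthogonality of [Feischl, 2022]; see also [Gantumur, 2026]. The proof we give is the classical argument for bases in uniformly convex spaces [Gurarii and Gurarii, 1971]. The contour integrals come from Keldysh's theory, as used in [Beyn, 2012]. Determinants play a related role in the analysis of greedy algorithms [DeVore et al., 2013], and Theorem 2.3 is an eigenvalue counterpart of the GMRES bound of [Moret, 1997].

In § 2 we prove (1), and then treat the dominant eigenvalue, restarts and superlinear convergence. In § 3 we apply the results to elliptic operators and to neutron transport, and we show that the rates are sharp in order.

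## 2. Mesh Independence Theorem for Non-Hermitian Problems

Fix a connected open set $\Omega\subset\mathbb C$, a compact set $\Lambda\subset\Omega$, a point $z_0\in\Omega$, an integer $n\ge1$, and numbers $0<\alpha\le1\le\beta$ and $0<\gamma\le1$. We call these the *data*. In this section $C$ denotes a constant that depends only on the data and may change from line to line. It never depends on $X$, $L$, $V_0$, the preconditioners, the selection rule or $\tau$.

**Assumption 2.1.** *$L$ is holomorphic on $\Omega$, and there is an operator $F$ of rank at most $n$ with the following properties.*

1. *Boundedness: $\|F\|\le\beta$, and $\|L(z)\|\le\beta$ for all $z\in\Omega$.*
2. *Gårding inequality: $L_+(z)=L(z)+F$ satisfies $\operatorname{Re}(L_+(z)u,u)\ge\alpha\|u\|^2$ for all $z\in\Omega$ and $u\in X$.*
3. *Regularity: $L(z_0)$ is invertible and $\|L(z_0)^{-1}\|\le\beta$.*

**Assumption 2.2.** *Whenever $r_k\ne0$, we have $t_k\ne0$ and $|(t_k,r_k)|\ge\gamma\|t_k\|\|r_k\|$.*

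Assumption 2.2 holds if the operators $M_k^{-1}$ are uniformly bounded and uniformly coercive on $X$. For an elliptic problem this includes every preconditioner that is spectrally equivalent to the principal part, such as a uniformly convergent symmetric V-cycle.

By the Lax–Milgram theorem, $\|L_+(z)^{-1}\|\le1/\alpha$. The next proof shows that $L(z)^{-1}$ is meromorphic on $\Omega$. Its poles are the eigenvalues. Let $\mathcal E$ be the span of the ranges of the coefficients in the principal parts at these poles. For a pencil, $\mathcal E$ is the sum of the generalized eigenspaces of the eigenvalues in $\Omega$.

**Lemma 2.1.** *There is a finite list of sets, depending only on the data, each of which is a finite union of closed discs in $\Omega$ and has $\Lambda$ in its interior, with the following property. If $L$ satisfies Assumption 2.1, then for one set $U$ in the list:*

1. *$\|L(z)^{-1}\|\le C$ on $\Gamma=\partial U$;*
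2. *the orders of the poles of $L^{-1}$ in $U$ add up to at most $C$;*
3. *the ranges of the principal parts at these poles span a space $\mathcal E_\Gamma\subset\mathcal E$ of dimension at most $C$.*

*Proof.* Write $F=\Phi\Psi^*$ with $\Phi,\Psi:\mathbb C^n\to X$, $\|\Phi\|\le\beta$ and $\|\Psi\|\le1$. Set

$$
D(z)=I-\Psi^*L_+(z)^{-1}\Phi,\qquad d(z)=\det D(z).
$$

The operator $L(z)$ is invertible exactly when $D(z)$ is, and then

$$
L^{-1}=L_+^{-1}+L_+^{-1}\Phi D^{-1}\Psi^*L_+^{-1},\qquad D^{-1}=I+\Psi^*L^{-1}\Phi. \tag{2}
$$

Hence $|d|\le(1+\beta/\alpha)^n$ on $\Omega$ and $|d(z_0)|\ge(1+\beta^2)^{-n}$. By Montel's theorem, the holomorphic functions that obey these two bounds form a compact set $\mathcal D$ for locally uniform convergence.

Each $f\in\mathcal D$ has isolated zeros. So we may choose a set $U_f$ of the stated form with no zero of $f$ on its boundary. The functions $g$ with

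$$
\max_{\partial U_f}|g-f|<\tfrac12\min_{\partial U_f}|f|
$$

form a neighborhood of $f$. They satisfy $|g|\ge\frac12\min_{\partial U_f}|f|$ on $\partial U_f$, and by Rouché's theorem they have as many zeros in $U_f$ as $f$ has. Finitely many such neighborhoods cover $\mathcal D$, and they give the list.

Thus, for some $U$ in the list, $|d|\ge1/C$ on $\Gamma$ and $d$ has at most $C$ zeros in $U$. Since $\|D^{-1}\|\le\|D\|^{n-1}/|d|$, part 1 follows from (2). At a zero $\zeta$ of $d$ of order $\nu$, the pole of $D^{-1}$ has order at most $\nu$, which gives part 2. By (2), the principal part of $L^{-1}$ at $\zeta$ has its range in the span of the ranges of the derivatives $(L_+^{-1}\Phi)^{(j)}(\zeta)$, $0\le j<\nu$. That span has dimension at most $n\nu$, which gives part 3. $\square$

From now on $\Gamma$ is this contour, positively oriented. Let $\pi$ be the monic polynomial whose zeros are the poles of $L^{-1}$ in $U$, repeated according to their orders.

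**Lemma 2.2.** *Let Assumption 2.1 hold and let $0<\eta\le1$. There is a subspace $Y\subset X$, whose dimension is bounded in terms of $\eta$ and the data, with the following property. If $\lambda\in\Lambda$, $\|u\|=1$, $r=L(\lambda)u$ and $\rho=\|r\|$, then*

$$
|\pi(\lambda)|\le C\rho,\qquad \operatorname{dist}(u,\mathcal E_\Gamma)\le C\rho, \tag{3}
$$

*and*

$$
u-L_+(\lambda)^{-1}r=y+w+e, \tag{4}
$$

*where $y\in\mathcal E_\Gamma$, $w\in Y$, $\|y\|\le C$, $\|w\|\le C\rho$ and $\|e\|\le\eta\rho$.*

*Proof.* The function $R(z)=\pi(z)L(z)^{-1}$ is holomorphic on $U$. It is bounded by $C$ on $\Gamma$, and hence on $U$. The identity $\pi(\lambda)u=R(\lambda)r$ gives the first estimate in (3).

Define

$$
y=\frac1{2\pi i}\oint_\Gamma L(z)^{-1}\frac{L(z)-L(\lambda)}{z-\lambda}\,u\,dz
 =u-\frac1{2\pi i}\oint_\Gamma\frac{L(z)^{-1}r}{z-\lambda}\,dz .
$$

The difference quotient is holomorphic, so $y\in\mathcal E_\Gamma$ by the residue theorem. The second expression gives $\|u-y\|\le C\rho$. This completes (3), and it gives $\|y\|\le C$ because $\rho\le\beta$.

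Now use Cauchy's formula for $L_+(\lambda)^{-1}$ and the identity $L^{-1}-L_+^{-1}=L_+^{-1}FL^{-1}$ to obtain

$$
u-L_+(\lambda)^{-1}r-y=\frac1{2\pi i}\oint_\Gamma L_+(z)^{-1}F\,\frac{L(z)^{-1}r}{z-\lambda}\,dz. \tag{5}
$$

By Cauchy's estimates, the derivative of $L_+^{-1}$ is bounded by $C$ on $\Gamma$. Divide $\Gamma$ into short arcs, choose a point $z_j$ on each, and replace $L_+(z)^{-1}$ in (5) by $L_+(z_j)^{-1}$ on the $j$th arc. Call the resulting vector $w$. With a number of arcs that depends only on $\eta$ and the data, the error $e$ in this replacement satisfies $\|e\|\le\eta\rho$. Moreover $\|w\|\le C\rho$, and $w$ lies in

$$
Y=\sum_jL_+(z_j)^{-1}\operatorname{Ran}F .
$$

This space does not depend on $\lambda$ or $u$. $\square$

The next lemma takes the place of the Pythagorean theorem.

**Lemma 2.3.** *Let $E_0,E_1,\dots$ be operators on $X$ with $E_jE_k=E_{\min(j,k)}$ and $\|E_k\|\le\kappa$, where $\kappa\ge1$. Set $\Delta_k=E_{k+1}-E_k$. There is $\theta<1$, depending only on $\kappa$, such that for every set $\mathcal J$ of $m$ indices and every $x\in X$,*

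$$
\sum_{k\in\mathcal J}\|\Delta_kx\|\le4\kappa\,m^\theta\|x\|.
$$

*Proof.* Choose unit vectors $g_k$ with $(\Delta_kx,g_k)=\|\Delta_kx\|$, and set $f_k=\Delta_k^*g_k$. The sum to be estimated is $(x,\sum_{k\in\mathcal J}f_k)$, and $\|f_k\|\le2\kappa$. We have $E_j^*f_k=f_k$ for $k<j$ and $E_j^*f_k=0$ for $k\ge j$.

Let $a$ be a sum of vectors $f_k$ with $k<j$, and let $b$ be a sum of vectors $f_k$ with $k\ge j$. Then $a=E_j^*(a+cb)$ for every scalar $c$, so $\|a\|\le\kappa\operatorname{dist}(a,\operatorname{span}\{b\})$. It follows that $|(a,b)|\le\sqrt{1-\kappa^{-2}}\,\|a\|\|b\|$, and therefore

$$
\|a+b\|\le2^\theta\max(\|a\|,\|b\|),\qquad 2^\theta=\bigl(2+2\sqrt{1-\kappa^{-2}}\bigr)^{1/2}<2.
$$

By induction, a sum of at most $2^l$ distinct terms $f_k$ has norm at most $2\kappa\,2^{l\theta}$. Choose $l$ with $m\le2^l<2m$. $\square$

We measure the quality of the initial space by

$$
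\varepsilon=\sup\{\operatorname{dist}(y,V_0):\ y\in\mathcal E,\ \|y\|\le1\}.
$$

Since $\varepsilon\le1$ for every $V_0$, the following theorem contains (1).

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold. For every initial space, every selection of Ritz pairs and every $\tau>0$,*

$$
\#\{k:\ \lambda_k\in\Lambda,\ \rho_k\ge\tau\}\le C\bigl(1+\log(1+\varepsilon/\tau)\bigr). \tag{6}
$$

*Proof.* Let $\mathcal K$ be the set of indices counted in (6).

*Step 1. Each Ritz vector is a Galerkin approximation for a coercive problem.* For $z\in\Omega$ and $x\in X$, define $E_k(z)x\in V_k$ by

$$
L_+(z)\bigl(x-E_k(z)x\bigr)\perp V_k .
$$

These projections are holomorphic in $z$ and bounded by $\kappa=2\beta/\alpha$. Since the spaces are nested, $E_j(z)E_k(z)=E_{\min(j,k)}(z)$. Set $\Delta_k(z)=E_{k+1}(z)-E_k(z)$, and note that $\Delta_k(z)$ vanishes on $V_k$.

For $k\in\mathcal K$ let $x_k=u_k-L_+(\lambda_k)^{-1}r_k$. Then $L_+(\lambda_k)(x_k-u_k)=-r_k\perp V_k$. Hence

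$$
u_k=E_k(\lambda_k)x_k,\qquad \operatorname{dist}(x_k,V_k)\le\rho_k/\alpha .
$$

Moreover,

$$
P_{k+1}L_+(\lambda_k)\Delta_k(\lambda_k)x_k=P_{k+1}L_+(\lambda_k)(x_k-u_k)=-P_{k+1}r_k .
$$

Since $t_k\in V_{k+1}$, Assumption 2.2 gives $\|P_{k+1}r_k\|\ge\gamma\rho_k$. With $c=\gamma/(4\beta)$ we obtain $\|\Delta_k(\lambda_k)x_k\|\ge2c\rho_k$.

*Step 2. Reduction to a fixed finite-dimensional space.* Apply Lemma 2.2 with $\eta=c/(2\kappa)$, and write $x_k=y_k+w_k+e_k$ as in (4). Since $\|\Delta_k(\lambda_k)\|\le2\kappa$, we have for all $k\in\mathcal K$

$$
\|\Delta_k(\lambda_k)(y_k+w_k)\|\ge c\rho_k,\qquad \operatorname{dist}(y_k+w_k,V_k)\le C\rho_k. \tag{7}
$$

The space $Z=\mathcal E_\Gamma\times Y$ has dimension $d_Z\le C$. On $Z$ define the positive definite Hermitian forms

$$
q_k(y,w)=\|(I-P_k)(y+w)\|^2+\tau^2\|y\|^2+\|w\|^2 .
$$

They are nonincreasing in $k$. From (7), the bounds in Lemma 2.2 and the inequality $\tau\le\rho_k$, we get

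$$
q_k(y_k,w_k)\le C\rho_k^2\qquad(k\in\mathcal K). \tag{8}
$$

We also have $q_k\ge\tau^2\|y\|^2+\|w\|^2$ and $q_0\le(2\varepsilon^2+\tau^2)\|y\|^2+3\|w\|^2$. Taking determinants in any fixed basis of $Z$ gives

$$
\det q_0\le(3+2\varepsilon^2/\tau^2)^{d_Z}\det q_k\qquad\text{for all }k. \tag{9}
$$

*Step 3. Division into groups.* Divide $\mathcal K$ into consecutive groups. A group begins at the first unused index $l\in\mathcal K$. It consists of all $k\in\mathcal K$ with $k\ge l$ and $\det q_k\ge\frac12\det q_l$. By (9), the number of groups is at most

$$
1+d_Z\log_2(3+2\varepsilon^2/\tau^2)\le C\bigl(1+\log(1+\varepsilon/\tau)\bigr).
$$

It remains to show that each group has at most $C$ members.

*Step 4. The size of a group.* Let $k$ belong to the group that begins at $l$. The eigenvalues of $q_k$ relative to $q_l$ lie in $(0,1]$, and their product is at least $1/2$. So each is at least $1/2$, which means that $q_l\le2q_k$. Set

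$$
g_k=\rho_k^{-1}(I-P_l)(y_k+w_k).
$$

By (8), $\|g_k\|\le C_1$, where $C_1$ depends only on the data. Since $\Delta_k(\lambda_k)$ vanishes on $V_l$, (7) gives $\|\Delta_k(\lambda_k)g_k\|\ge c$. All the $g_k$ of the group lie in $(I-P_l)(\mathcal E_\Gamma+Y)$. This space has an orthonormal basis $\{\phi_j\}$ with at most $d_Z$ elements.

The functions $\Delta_k$ are holomorphic and bounded by $2\kappa$ on $\Omega$, so they are equicontinuous on $\Lambda$. Hence there are at most $C$ points $\zeta_i\in\Lambda$ such that every $\lambda\in\Lambda$ has an index $i$ with

$$
\|\Delta_k(\lambda)-\Delta_k(\zeta_i)\|\le c/(2C_1)\qquad\text{for all }k.
$$

Each $k$ in the group therefore satisfies

$$
\frac c2\le\max_i\|\Delta_k(\zeta_i)g_k\|\le C_1\sum_{i,j}\|\Delta_k(\zeta_i)\phi_j\| .
$$

Sum this inequality over any $m$ members of the group, and apply Lemma 2.3 for each fixed pair $(i,j)$. The result is $cm/2\le Cm^\theta$. Since $\theta<1$, we conclude that $m\le C$. $\square$

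**Corollary 2.1.** *Let a family of problems, indexed by $h$, satisfy Assumptions 2.1 and 2.2 with the same data. Suppose that all selected Ritz values lie in $\Lambda$. Then there is $C$, independent of $h$, such that after $m\ge2C$ steps*

$$
\min_{k<m}\rho_k^h\le\varepsilon^h\,e^{2-m/C}. \tag{10}
$$

*In an infinite run $\rho_k^h\to0$. The distance from $\lambda_k^h$ to the eigenvalues and the distance from $u_k^h$ to $\mathcal E^h$ also tend to zero.*

*Proof.* Let $\tau$ be the minimum in (10). We may assume that $\tau>0$. Then (6) gives

$$
\varepsilon^h/\tau\ge e^{m/C-1}-1\ge e^{m/C-2}.
$$

By (6), only finitely many residuals exceed any positive number. The remaining statements follow from (3). $\square$

The family may include the infinite-dimensional problem. Suppose in addition that the residual norms converge for each fixed $k$ as $h\to0$, which is the form of mesh independence studied in [Kelley et al., 2020]. Then (10) shows that the best residual after $m$ steps converges uniformly in $m$.

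### 2.1. The Dominant Eigenvalue and Restarts

For a pencil, the dominant eigenvalue of $A^{-1}B$ corresponds to the eigenvalue $\lambda$ of smallest modulus. One sufficiently good vector in $V_0$ keeps the Ritz values in the right region for the entire run.

**Theorem 2.2.** *Let $L(z)=A-zB$ with $\operatorname{Re}(Au,u)\ge\alpha\|u\|^2$. Let $0<R_1<R_2$, and let Assumptions 2.1 and 2.2 hold with $\Omega=\{|z|<R_2\}$ and $z_0=0$. Suppose that $\Omega$ contains exactly one eigenvalue $\lambda_*$, that it is algebraically simple with unit eigenvector $x_*$, and that $|\lambda_*|\le R_1$. At each step select a Ritz value of smallest modulus.*

*There are $\varepsilon_0>0$, $m_0$ and $C$, depending only on $\alpha,\beta,\gamma,n,R_1,R_2$, such that the following statements hold whenever $\varepsilon=\operatorname{dist}(x_*,V_0)\le\varepsilon_0$.*

1. *At most $C(1+\log(1+\varepsilon/\tau))$ steps have $\rho_k\ge\tau$, and for all $k$*
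$$
|\lambda_k-\lambda_*|+\operatorname{dist}(u_k,\operatorname{span}\{x_*\})\le C\rho_k .
$$
2. *Suppose the algorithm is restarted every $m\ge m_0$ steps, from any finite-dimensional subspace that contains the Ritz vector with the smallest residual in the cycle. Then each cycle reduces $\operatorname{dist}(x_*,V_0)$ by a factor of at most $Ce^{-m/C}\le1/2$.*

*Proof.* Put $R=(R_1+R_2)/2$. We first show that every finite-dimensional $V\supset V_0$ has a Ritz value with $|\lambda|<R$.

The compression $L_V(z)=P_VL(z)|_V$ satisfies Assumption 2.1 on $\{|z|<R\}$, with $F$ replaced by its compression and $\beta$ replaced by $\max(\beta,1/\alpha)$. Let $v=P_0x_*/\|P_0x_*\|$. For $\varepsilon\le1/2$ we have $\|L_V(\lambda_*)v\|\le2\beta\varepsilon$.

Apply (3) to $L_V$ with the compact set $\{|z|\le R_1\}$. If $L_V$ had no eigenvalue in $\{|z|<R\}$, its polynomial $\pi$ would be $1$, and (3) would give $1\le2C\beta\varepsilon$. This is false if $\varepsilon_0$ is small enough.

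Hence all selected Ritz values lie in $\Lambda=\{|z|\le R\}$. For $L$ itself we have $\mathcal E=\operatorname{span}\{x_*\}$ and $\pi(z)=z-\lambda_*$. Part 1 follows from (6) and (3).

By (10) and part 1, the best Ritz vector $u$ of a cycle satisfies

$$
\operatorname{dist}(x_*,\operatorname{span}\{u\})=\operatorname{dist}(u,\operatorname{span}\{x_*\})\le Ce^{-m/C}\varepsilon .
$$

Choose $m_0$ so large that (10) applies and the factor is at most $1/2$. The next cycle then satisfies the same hypotheses, which proves part 2. $\square$

The theorem requires a gap in the spectrum of $L$. It requires no gap between Ritz values.

### 2.2. Superlinear Convergence

Now let $L(z)=A-zB$, and let the preconditioner be a fixed bounded operator $M^{-1}$. Define $G:X\times X\to X$ by

$$
G(u,w)=(M^{-1}A-I)u-M^{-1}Bw .
$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $G$, that is, $\sigma_j$ is the distance from $G$ to the operators of rank less than $j$. They tend to zero when $M^{-1}A-I$ and $M^{-1}B$ are compact.

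The quantity $\rho_k/(1+|\lambda_k|^2)^{1/2}$ is the backward error of $(\lambda_k,u_k)$ with respect to perturbations of the pair $(A,B)$.

**Theorem 2.3.** *Suppose that $|(M^{-1}r,r)|\ge\gamma_0\|r\|^2$ for all $r\in X$, with $\gamma_0>0$. The following statements hold for every initial space and every selection of Ritz pairs.*

1. *For any set $\mathcal J$ of $m$ steps,*
$$
\prod_{k\in\mathcal J}\frac{\rho_k}{(1+|\lambda_k|^2)^{1/2}}\le\prod_{j=1}^m\frac{\sigma_j}{\gamma_0}. \tag{11}
$$
2. *Let Assumption 2.1 hold, and let $N=\dim\mathcal E_\Gamma$, so that $N\le\min(C,\dim\mathcal E)$. If $0<\tau\le1$, and $m$ steps have $\lambda_k\in\Lambda$ and $\rho_k\ge\tau$, then*
$$
\tau^N\le\prod_{j=1}^m\frac{C\sigma_j}{\gamma_0}. \tag{12}
$$

*Proof.* Set $\xi_k=(u_k,\lambda_ku_k)\in X\times X$. Then $G\xi_k=t_k-u_k\in V_{k+1}$.

Take steps $k_1<\dots<k_m$. We may assume that their residuals are nonzero. Form the matrix

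$$
H_{ij}=(G\xi_{k_j},\,r_{k_i})/\rho_{k_i}.
$$

For $i>j$ we have $r_{k_i}\perp V_{k_i}\supset V_{k_j+1}$, so $H$ is upper triangular. Since $r_k\perp u_k$, the diagonal entries satisfy

$$
|H_{ii}|=|(M^{-1}r_{k_i},r_{k_i})|/\rho_{k_i}\ge\gamma_0\rho_{k_i}.
$$

Now $\det H$ is the scalar product of $G\xi_{k_1}\wedge\dots\wedge G\xi_{k_m}$ with an exterior product of unit vectors. Also, $G$ multiplies $m$-dimensional volumes by at most $\sigma_1\cdots\sigma_m$. Therefore

$$
\prod_{i=1}^m\gamma_0\rho_{k_i}\le\sigma_1\cdots\sigma_m\,\|\xi_{k_1}\wedge\dots\wedge\xi_{k_m}\|. \tag{13}
$$

Hadamard's inequality gives (11).

For part 2 we show that the $\xi_k$ lie close to a space of dimension at most $N$. Define

$$
Q_j=-\frac1{2\pi i}\oint_\Gamma z^jL(z)^{-1}B\,dz,\qquad j=0,1.
$$

These operators have norm at most $C$, and their ranges lie in $\mathcal E_\Gamma$. Writing $L(z_0)=L(z)+(z-z_0)B$ under the integral gives

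$$
L(z_0)Q_0=B(Q_1-z_0Q_0).
$$

So $(Q_0u,Q_1u)$ is a linear function of $(Q_1-z_0Q_0)u\in\mathcal E_\Gamma$. The vectors $(Q_0u,Q_1u)$ therefore lie in a fixed space of dimension at most $N$.

Next, multiply the identity

$$
\frac{u_k}{z-\lambda_k}=-L(z)^{-1}Bu_k+\frac{L(z)^{-1}r_k}{z-\lambda_k}
$$

by $1$ and by $z$, and integrate over $\Gamma$. For $\lambda_k\in\Lambda$ this gives $\xi_k=a_k+b_k$, where $a_k=(Q_0u_k,Q_1u_k)$, $\|a_k\|\le C$ and $\|b_k\|\le C\rho_k$.

Expand the exterior product in (13) into $2^m$ terms. Every term with more than $N$ factors $a_k$ vanishes. Since $\rho_{k_i}\ge\tau$ and $\tau\le1$, each remaining term has norm at most $C^m\tau^{-N}\prod_i\rho_{k_i}$. Substituting in (13) and cancelling the product of the residual norms proves (12). $\square$

Part 1 places no restriction on the Ritz values. If $G$ is compact, the smallest backward error among the first $m$ steps tends to zero, at a rate determined by the $\sigma_j$ and $\gamma_0$ alone.

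In part 2, a bound $\sigma_j\le c\,j^{-s}$ limits the number of steps to

$$
\Bigl(\frac Ns+o(1)\Bigr)\frac{\log(1/\tau)}{\log\log(1/\tau)}\qquad(\tau\to0).
$$

## 3. Examples

We give three groups of examples. In § 3.1 we remove the hypothesis on the Ritz values for elliptic operators. In § 3.2 we treat the $k$-eigenvalue problem of neutron transport. In § 3.3 we test the rates and the assumptions on explicit operators.

### 3.1. Elliptic Operators with Nonsymmetric Lower Order Terms

Let $X$ carry a second scalar product $(\cdot,\cdot)_0$, with norm $|\cdot|_0$, that is represented by a compact operator on $X$. Let $s_1\le s_2\le\cdots$ be the eigenvalues of the Rayleigh quotient $\|u\|^2/|u|_0^2$. Consider

$$
(L(z)u,v)=(u,v)+b(u,v)-z(u,v)_0,
$$

where $b$ is a sesquilinear form and, for some integer $p\ge1$,

$$
|b(u,v)|\le b_0\|u\|\,|v|_0,\qquad \sum_js_j^{-p}\le W. \tag{14}
$$

The model is the operator

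$$
-\nabla\cdot(a\nabla u)+\mathbf b\cdot\nabla u+cu
$$

on a bounded domain in $\mathbb R^d$, with Dirichlet conditions, bounded measurable coefficients, and $a$ symmetric and uniformly positive definite. Here $X=H_0^1$ with the energy norm, and (14) holds for $p>d/2$. By the min-max principle, every closed subspace inherits (14) with the same constants. This covers all conforming discretizations, however coarse.

**Theorem 3.1.** *Let (14) and Assumption 2.2 hold. Suppose that $V_0$ contains $u\ne0$ with $\|u\|^2\le s_0|u|_0^2$, and select a Ritz value of smallest modulus at each step. Then $|\lambda_k|\le R$ for all $k$, and at most $C(1+\log(1+1/\tau))$ steps have $\rho_k\ge\tau$. Here $R$ and $C$ depend only on $p,W,b_0,s_0$ and $\gamma$.*

*Proof.* We bound the Ritz values by a trace argument, in the spirit of Keldysh's theory of weakly perturbed selfadjoint operators [Gohberg and Krein, 1969].

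Equip $V_k$ with $(\cdot,\cdot)_0$. Let $S$ and $T$ represent $(\cdot,\cdot)$ and $b$ on this space, so that the Ritz values are the eigenvalues of $S+T$. For $\omega>0$ set $D=(S+\omega)^{-1}$. By (14),

$$
\|TD\|\le b_0\|S^{1/2}D\|\le\frac{b_0}{2\sqrt\omega}.
$$

Fix $\omega\ge b_0^2/2$, depending only on $b_0$ and $p$, so large that

$$
(S+T+\omega)^{-1}=D(I+Z)\qquad\text{with}\qquad(1+\|Z\|)^{p+1}\le\tfrac32 .
$$

Let $\mu_j$ be the eigenvalues of $D(I+Z)$. Expand the $(p+1)$st power and apply Hölder's inequality for Schatten norms to each term that contains $Z$. This gives

$$
\Bigl|\sum_j\mu_j^{p+1}-\operatorname{tr}D^{p+1}\Bigr|\le\tfrac12\operatorname{tr}D^{p+1}.
$$

Since $u\in V_k$, we have $\operatorname{tr}D^{p+1}\ge(s_0+\omega)^{-p-1}$. Hence

$$
\sum_j|\mu_j|^{p+1}\ge\tfrac12(s_0+\omega)^{-p-1}.
$$

On the other hand, Weyl's inequality between eigenvalues and singular values and the min-max principle give

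$$
\sum_j|\mu_j|^p\le\tfrac32\operatorname{tr}D^p\le\tfrac32W .
$$

Thus $\max_j|\mu_j|\ge(s_0+\omega)^{-p-1}/(3W)$. The Ritz values are $\mu_j^{-1}-\omega$, so

$$
|\lambda_k|\le R:=\omega+3W(s_0+\omega)^{p+1}.
$$

We now verify Assumption 2.1 on $\Omega=\{|z|<R+1\}$ with $z_0=-\omega$. By (14), $s_j\ge(j/W)^{1/p}$. In particular $L(z)$ is uniformly bounded on $\Omega$. We also have

$$
\operatorname{Re}(L(z)v,v)\ge\tfrac12\|v\|^2-\bigl(\tfrac12b_0^2+\operatorname{Re}z\bigr)|v|_0^2 .
$$

This shows that $\|L(z_0)^{-1}\|\le2$.

Let $\Pi$ be the orthogonal projection onto the first $n$ eigenvectors of the Rayleigh quotient, or onto all of $X$ if $\dim X\le n$. Then

$$
|v|_0^2\le W^{1/p}\|\Pi v\|^2+(W/n)^{1/p}\|v\|^2 .
$$

Put $c=\frac12b_0^2+R+1$ and choose $n$ with $c\,(W/n)^{1/p}\le1/4$. The Gårding inequality holds with $F=c\,W^{1/p}\Pi$ and $\alpha=1/4$. Apply Theorem 2.1 with $\Lambda=\{|z|\le R\}$. $\square$

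For these operators, Theorem 3.1 has no hypothesis on the behavior of the iteration, on the size of the convection, or on the fineness of the mesh.

### 3.2. Neutron Transport

The integral form of the $k$-eigenvalue problem is

$$
(I-K_s)\phi=\lambda K_f\phi,\qquad \lambda=1/k,
$$

where $K_s$ describes scattering and $K_f$ describes fission. As in [Kelley et al., 2020], we use the Richardson preconditioner $M^{-1}=\sum_{j=0}^\ell K_s^j$.

Assume that the discrete operators satisfy, in the scalar product used by the algorithm,

$$
\|K_s^h\|\le c<1,\qquad \sigma_j(K_s^h)+\sigma_j(K_f^h)\le\omega_j\to0, \tag{15}
$$

with $c$ and $\omega_j$ independent of $h$. Assume also that $\ell\le1$ or $c^2+c^{2\ell+2}<1$. We check the hypotheses of § 2, omitting the superscript $h$.

*Preconditioner.* The polynomial $f(z)=(1-z^{\ell+1})/(1-z)$ has positive real part on $|z|\le c$. This is clear for $\ell\le1$. In the other case,

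$$
|\arg f|\le\arcsin c+\arcsin c^{\ell+1}<\pi/2 .
$$

Let $\gamma_0$ be the minimum of $\operatorname{Re}f$ on this disc. Von Neumann's inequality gives $\|e^{-tf(K_s)}\|\le e^{-t\gamma_0}$ for $t\ge0$. Differentiating at $t=0$ yields $\operatorname{Re}(M^{-1}r,r)\ge\gamma_0\|r\|^2$. Since $\|M^{-1}\|\le1/(1-c)$, Assumption 2.2 holds with $\gamma=\gamma_0(1-c)$.

*Gårding inequality.* For $|z|<R$,

$$
\operatorname{Re}(L(z)u,u)\ge\frac{1-c}2\|u\|^2-\frac{R^2}{2(1-c)}\|K_fu\|^2 .
$$

Take $F$ to be $R^2/(2(1-c))$ times the best rank $n$ approximation of $K_f^*K_f$, with $n$ so large that $R^2\omega_{n+1}^2\le(1-c)^2/2$. Then Assumption 2.1 holds with $z_0=0$ and $\alpha=(1-c)/4$.

*Compactness.* Here $G(u,w)=-K_s^{\ell+1}u-M^{-1}K_fw$, so $\sigma_{2j-1}(G)\le\omega_j/(1-c)$.

We obtain three conclusions, all uniform in $h$.

1. From every initial vector and for every selection rule, the backward error reaches any given tolerance in a bounded number of steps.
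2. For each $\delta>0$, only $o(\log(1/\tau))$ steps, as $\tau\to0$, have both $\rho_k\ge\tau$ and an estimate of $k$ of modulus at least $\delta$.
3. Suppose the dominant eigenvalue is simple and satisfies the gap condition of Theorem 2.2 with fixed $R_1$ and $R_2$. Then selecting the largest estimate of $k$ gives convergence to $k$-effective from a fixed neighborhood of its eigenvector, and a fixed restart length suffices.

Condition (15) holds for every Galerkin discretization if the continuous operators are compact and $\|K_s\|<1$. One non-Hermitian case is multigroup transport in a bounded convex domain in $\mathbb R^3$, with vacuum boundary conditions, isotropic scattering and no upscattering. Let the cross sections be bounded, let the total cross sections $\Sigma_g$ be bounded below, and let the within-group scattering ratios be at most $c_0<1$.

The transport operator for group $g$ has the symmetric kernel

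$$
p_g(x,y)=\frac{e^{-\tau_g(x,y)}}{4\pi|x-y|^2},
$$

where $\tau_g$ is the optical distance. The kernel is weakly singular, so $K_s$ and $K_f$ are compact. Integration along rays gives $\int p_g(x,y)\Sigma_g(y)\,dy\le1$. By Schur's test, the kernel $\Sigma_g(x)^{1/2}p_g(x,y)\Sigma_g(y)^{1/2}$ therefore defines a contraction on $L^2$.

Number the groups by decreasing energy and use the norm $\|\phi\|^2=\sum_gt^g\int\Sigma_g|\phi_g|^2$. In this norm the downscattering entries acquire factors $O(t^{1/2})$. Hence $\|K_s\|\le c_0+O(t^{1/2})<1$ for small $t>0$.

We have not verified (15) for the method-of-characteristics code used in [Kelley et al., 2020]. That paper quotes a bound on the spectral radius of $K_s$, not on its norm.

### 3.3. Sharpness

*The rates.* On $\ell^2$ let $A=M=I$, and let

$$
Be_1=e_1+w_1e_2,\qquad Be_j=w_je_{j+1}\quad(j\ge2),
$$

where $\frac14\ge w_1\ge w_2\ge\dots>0$. Assumption 2.1 holds on $\{|z|<2\}$ with $F=2e_1e_1^*$. The only eigenvalue there is $1$, and it is simple.

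Starting from $e_1$, we get $V_k=\operatorname{span}\{e_1,\dots,e_{k+1}\}$ and $\lambda_k=1$. The Ritz vector is proportional to $(1,w_1,w_1w_2,\dots,w_1\cdots w_k)$, so

$$
\tfrac12w_1\cdots w_{k+1}\le\rho_k\le w_1\cdots w_{k+1}.
$$

With $w_j=1/4$, the logarithm in (1) is attained. With $w_j\to0$, the singular values of $G$ are $(1+w_1^2)^{1/2},w_2,w_3,\dots$. So (12) with $N=1$ is attained up to the factor $C^m$.

*The Gårding inequality.* Let $A$ be the cyclic shift on $\mathbb C^d$ and let $B=M=I$. Then $\|L(z)\|\le2$ and $\|L(z)^{-1}\|\le2$ for $|z|<1/2$. Starting from $e_1$, the first $d-1$ steps all have $\lambda_k=0$ and $\rho_k=1$. Thus uniform invertibility cannot replace part 2 of Assumption 2.1.

*The angle condition.* Suppose that a fixed preconditioner has $(M^{-1}r,r)=0$ for some unit vector $r$. Put $u=M^{-1}r/\|M^{-1}r\|$ and

$$
L(z)v=v+(v,u)(r-zu).
$$

Assumption 2.1 holds with $n=1$ on any disc centered at $z_0=0$. Starting from $u$, we get $\lambda_0=1$, $r_0=r$ and $t_0\in V_0$. The space never grows, and $\rho_k=1$ for all $k$.

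## 4. Conclusions

Under a Gårding inequality, regularity and an angle condition on the preconditioner, the non-Hermitian generalized Davidson algorithm needs $O(\log(1/\tau))$ steps, uniformly in the mesh, as long as its Ritz values stay in a compact part of the region where these conditions hold. We proved that the Ritz values of smallest modulus do stay there in two cases: for elliptic operators, from any initial vector with bounded Rayleigh quotient, and for coercive pencils, from a mesh-independent neighborhood of a simple dominant eigenvector. With a fixed coercive preconditioner that reduces a pencil to a compact perturbation of the identity, the rate is superlinear. We have not determined when a random initial vector leads to the dominant eigenvalue.
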